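# Every Continuous Silhouette Feedback That Is Passive for All Translating Scenes Is a Vote of Image Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage function of passivity-based visual servoing contains the unknown depth, yet its gradient can be read from the image. This paper finds all memoryless feedbacks with this property for scenes of any number of labeled solid parts that translate relative to a pinhole camera. The feedback is assumed only to be continuous in the whole silhouettes of the parts. It is passive about every set point in every scene if and only if it is a vote of image lines. Each line records which parts it crosses and which lie on either side, and pushes along the normal of its viewing plane with a strength that increases with this record. Such feedbacks can couple the parts. They cannot use holes or concavities, and no nonconstant one is a function of finitely many image moments. One vote extends the known one-point law. With an adaptive gain and an unlimited field of view, it globally regulates the position of an unknown rounded object seen by a completely uncalibrated camera.

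**Index Terms:** Visual servoing, passivity, uncertain depth, integral geometry, adaptive control.

## I. Introduction

Image motion depends on depth, which a single image does not supply. Passivity offers a way around this. For one feature point with depth $z$ and image error $\Delta x$, the function $z|\Delta x|^2/2$ cannot be measured, but its spatial gradient contains no depth. This function appears in the regulator of Liu *et al.* [1]. Wang [2] identified it as a storage function of the kinematics and used it for adaptive tracking. Hamel and Mahony [3] gave a related passivity property for spherical images.

For several points, [2] proposes stacking the one-point construction. This requires fixed, identifiable points on the target. The outline of a curved body has none, because its rim slides over the surface. Methods for extended targets therefore use shape assumptions: planar objects for region moments [4], [5], a sphere in [6], [7], or a known template for silhouette-based pose estimation [8].

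In this paper we ask whether stacking is the only way to preserve the passivity of [2], and if not, what all the ways are. Theorem 1 gives the complete answer for continuous, memoryless functions of the silhouettes of labeled solid parts under translation. It assumes no symmetry, smoothness or additivity. It also shows that passivity is forced by an apparently weaker requirement: in no scene may the commanded velocity point away from the goal.

The closest mathematical work is in integral geometry. Schneider [9] studies the measure of the hyperplanes that separate a point from a convex body and proves it convex. Our one-part storage functions are weighted relatives of that function. The converse direction resembles Ambartzumian's representation of planar projective metrics by measures on lines [10], and we borrow smoothing by a group action from valuation theory [11]. We know of no earlier classification of passive image feedbacks.

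In summary, the main contribution is this classification, with the obstructions for nonconvex outlines and image moments that follow from it. We also extend the storage function of [2] to solid objects and obtain a global regulator for rounded ones (Theorem 2). Rotation, mutual occlusion and trajectory tracking are not treated.

## II. Kinematics and Dynamics

### A. Kinematics

As in [2], a point $r$ has camera coordinates $y=(\rho,z)=Dr+b$, with $D$ invertible. On $\Omega=\{z>0\}$ its image is $\Pi(y)=\rho/z\in\mathbb R^2$. The field of view is unlimited.

A *scene* is a list $K_1,\dots,K_k\subset\Omega$ of compact convex sets with interior. Nonconvex objects are considered in Corollary 1. A common translation $\xi$ is *admissible* if it keeps all parts in $\Omega$. The image is
$$S(\xi)=\big(\Pi(K_1+\xi),\dots,\Pi(K_k+\xi)\big)\in\mathcal K^k,$$
where $\mathcal K$ is the space of planar compact convex sets with interior, with the Hausdorff metric. Silhouettes are taken whole, even when they overlap.

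Let $u=(\cos\phi,\sin\phi)$. The oriented line $\ell=(\phi,p)$ is $\{u^Tx=p\}$, and its positive side is $u^Tx>p$. Its reversal is $\bar\ell=(\phi+\pi,-p)$. Its viewing plane has normal $\omega=(u,-p)\in\mathbb R^3$.

For $S\in\mathcal K$, define
$$h_S(\phi)=\max_{x\in S}u^Tx,\qquad \chi_S(\ell)=\mathbf 1[p<h_S(\phi)],\qquad \sigma(\ell,S)=\chi_S(\ell)-\chi_S(\bar\ell). \tag{1}$$
The *state* $\sigma$ is $-1$ if $S$ lies on the closed negative side, $+1$ if it lies on the closed positive side, and $0$ otherwise. For $S\in\mathcal K^k$, let $\sigma(\ell,S)\in\{-1,0,1\}^k$ list the states of the parts.

*Property 1:* For a fixed scene and line, $\sigma(\ell,S(\xi))$ is a nondecreasing function of $\omega^T\xi$ alone.

This follows from $\omega^Ty=z\,(u^T\Pi(y)-p)$.

### B. Dynamics

In Section III-D the object is carried, without rotation, by a manipulator with Cartesian coordinates $q\in\mathbb R^3$. Thus $\xi=Dq$ and
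$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau. \tag{2}$$

*Property 2* [12]: $M$ is uniformly positive definite, $\dot M-2C$ is skew-symmetric, and $M\dot\zeta+C\zeta+g=Y_d(q,\dot q,\zeta,\dot\zeta)a_d$ for a constant vector $a_d$.

## III. Passivity and Adaptive Control

### A. Passivity Associated With Silhouettes

A *feature* is a continuous map $F:\mathcal K^k\to\mathbb R^3$. Write $\Delta F=F(S(\xi))-F(S(\xi_d))$. We consider three properties.

- $F$ is *passive* if, for every scene and admissible $\xi_d$, there is a function $V\ge0$ with $V(\xi_d)=0$ such that $V(\xi(t))-V(\xi(0))\le\int_0^t\Delta F^T\dot\xi$ along all admissible motions. This is equilibrium-independent passivity [13], required of every scene.
- $F$ is *monotone* if $\Delta F^T(\xi-\xi_d)\ge0$ for every scene and all admissible $\xi,\xi_d$.
- $F$ is a *vote* if there are signed Radon measures $\Phi_\sigma$ on the oriented lines, indexed by $\sigma\in\{-1,0,1\}^k$ and nondecreasing in each entry of $\sigma$, such that
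$$F(S)-F(S')=\int\omega\,\big(d\Phi_{\sigma(\ell,S)}-d\Phi_{\sigma(\ell,S')}\big). \tag{3}$$

In (3), each $\Phi_\sigma$ is integrated over the lines in state $\sigma$. The two states agree for large $|p|$, so the integral is finite. Any nondecreasing family of locally integrable densities defines a continuous vote.

*Proposition 1:* Every vote is passive, and every passive feature is monotone.

*Proof:* Let $\lambda=\sum_\sigma|\Phi_\sigma|$. By Property 1, the density of $\Phi_{\sigma(\ell,S(\xi))}$ with respect to $\lambda$ is $\varphi_\ell(\omega^T\xi)$, where $\varphi_\ell$ is nondecreasing. Set
$$V(\xi)=\int\!\int_{\omega^T\xi_d}^{\omega^T\xi}\big[\varphi_\ell(t)-\varphi_\ell(\omega^T\xi_d)\big]\,dt\,d\lambda(\ell).$$
This function is nonnegative and convex, vanishes at $\xi_d$, and has $\Delta F$ as a subgradient. Since $F$ is continuous, $V$ is $C^1$ and $\dot V=\Delta F^T\dot\xi$.

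Now let $F$ be passive. Put $\delta=\xi-\xi_d$, and let $\bar F$ be the mean of $F$ over the segment from $\xi_d$ to $\xi$. Traversing the segment from the set point $\xi_d$ gives $(\bar F-F(S(\xi_d)))^T\delta\ge0$. Exchanging the endpoints gives $(F(S(\xi))-\bar F)^T\delta\ge0$. Add the two inequalities. ∎

### B. Classification of Passive Features

For the converse we first evaluate $F$ on finite point sets. Give the points $y_1,\dots,y_m\in\Omega$ labels in $\{1,\dots,k\}$, with $x_a=\Pi(y_a)$. Let $G(y)$ be the value of $F$ at the convex hulls of the $k$ classes of image points. It is defined on the open set where no class is collinear. All derivatives of $G$ are taken as distributions, and $A_a=\partial G/\partial y_a$.

Suppose $y_1$ and $y_2$ have the same label, that class has at least three points, and every other class has at least four. Put $n=y_1\times y_2$. The *occupancy* records, for each class, which of the sides $n^Ty>0$ and $n^Ty<0$ contain points among $y_3,\dots,y_m$.

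*Lemma 1:* Let $F$ be monotone. Then each $A_a$ is symmetric and positive semidefinite. Where $n^Ty_a\ne0$ for all $a\ge3$,
$$\frac{\partial^2G}{\partial y_1\partial y_2}=\theta(n)\,n\otimes n\otimes n, \tag{4}$$
and this holds for each fixed $y_3,\dots,y_m$. The distribution $\theta$ is homogeneous of degree $-4$. It depends only on $F$, the label of $y_1$ and the occupancy. It vanishes if the class of $y_1$ occupies both sides.

*Proof:* Thickening the convex hulls and passing to the limit shows that $G$ is monotone under common translations. Hence $\sum_a v^TA_av\ge0$ for every $v\in\mathbb R^3$. The scaling $y_a\mapsto ty_a$ preserves $G$ and multiplies only the $a$th term of this sum, by $1/t$. Letting $t\to0$ shows that $A_a+A_a^T$ is a positive semidefinite matrix measure.

Euler's identity gives $A_ay_a=0$. Thus $y_a^T(A_a+A_a^T)y_a=0$, and semidefiniteness gives $A_a^Ty_a=0$. It follows that $G=\nabla_{y_a}(y_a^TG)$, so $A_a$ is symmetric.

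Consequently, in any higher derivative of $G$, the component index can be exchanged with any derivative index. Both $T=\partial_{y_1}\partial_{y_2}G$ and $\partial_{y_a}T$ are therefore fully symmetric tensors. By Euler's identity, $T$ is annihilated by $y_1$ and $y_2$. So $T=\theta\,n^{\otimes3}$ for a scalar distribution $\theta$.

For $a\ge3$, the tensor $\partial_{y_a}T$ is annihilated by $y_1,y_2,y_a$. It therefore vanishes where $n^Ty_a\ne0$. The tensor $\partial_{y_2}T$ is annihilated by $y_1$, so the vector field $y_1\cdot\partial_{y_2}$ kills $T$. Likewise $y_2\cdot\partial_{y_1}$ kills $T$. These two fields and their commutator preserve $n$ and span the tangent spaces of the fibers of $(y_1,y_2)\mapsto n$. Hence $\theta$ is locally a function of $n$ alone.

Fix the signs of $n^Ty_a$ for $a\ge3$. Then $y\mapsto n$ is a submersion onto the set of vectors not parallel to $(0,0,1)$, and its fibers are connected. Indeed, $y_1$ ranges over a half-plane, $y_2$ then over a ray, and each other point over a convex wedge. The excluded collinear classes have codimension at least two. So $\theta$ is one distribution in $n$. Its degree is $-4$ because $T$ has degree $-1$ in $y_1$.

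After testing (4) in $(y_1,y_2)$, both sides are continuous in the other points. Thus (4) holds for each fixed value of those points. Duplicating a point or permuting a class does not change the hulls, so only the occupancy matters.

Finally, suppose the class of $y_1$ occupies both sides. Place two of its points so that $x_2$ is interior to the triangle they form with $x_1$. Then $G$ is locally independent of $y_2$, so $\theta=0$. ∎

When the class of $y_1$ occupies only the negative side, define the *weight* $\nu$, a distribution on the oriented lines, by
$$\theta(t\,\omega(\ell))=-t^{-4}\nu(\ell),\qquad t>0. \tag{5}$$
For $k=1$ we denote it by $\nu_F$. All conclusions of Lemma 1 other than semidefiniteness are linear in $F$, so they also hold for differences of monotone features.

Call a measure *diffuse* if it gives no mass to the graph $\{p=h_S(\phi)\}$ of any $S\in\mathcal K$. The lines through a fixed point are then a null set, since finitely many such graphs cover them.

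*Lemma 2:* If $k=1$ and $F$ is monotone, then $\nu_F$ is a nonnegative diffuse Radon measure and
$$F(S)-F(S')=\int(\chi_S-\chi_{S'})\,\omega\,d\nu_F. \tag{6}$$

*Proof:* *Step 1: smooth weights.* For smooth $\nu$, put
$$F_\nu(S)=\int_0^{2\pi}\!\!\int_0^{h_S}\nu\,\omega\,dp\,d\phi.$$
This is a difference of two votes. For a triangle, let $I_1$ be the arc of outer normals at $x_1$. Then
$$A_1=\frac1{z_1}\int_{I_1}\nu\,\omega\omega^T\,d\phi,\qquad p=u^Tx_1. \tag{7}$$
Only one endpoint of $I_1$ depends on $y_2$. Differentiating it gives
$$T=-\frac{\nu\,\omega^{\otimes3}}{z_1z_2|x_1-x_2|},$$
evaluated at the outwardly oriented line through $x_1,x_2$. For the occupancy used in (5), $n=z_1z_2|x_1-x_2|\,\omega$. Hence $F_\nu$ has weight $\nu$.

*Step 2: zero weight implies a constant feature.* Suppose a difference of monotone features has weight zero. Let $\mathcal C_m$, for $m\ge4$, be the set of vertex lists of counterclockwise strictly convex $m$-gons. By Lemma 1, all mixed derivatives $\partial_{x_a}\partial_{x_b}G$ with $a\ne b$ vanish on $\mathcal C_m$.

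The set $\mathcal C_3$ is connected. Deleting a vertex is an open surjection $\mathcal C_m\to\mathcal C_{m-1}$ with convex fibers, so every $\mathcal C_m$ is connected. By translation invariance, so are its slices with one vertex fixed. Therefore $G=\sum_aE_a(x_a)$ on $\mathcal C_m$, with continuous functions $E_a$ on the plane.

Let $x_a$ tend to an interior point of the segment joining its neighbors. The limiting polygon does not depend on that point, so $E_a$ is constant on the segment. Every segment arises this way. Thus the feature is constant on $m$-gons for each $m\ge4$. Since $(m-1)$-gons are limits of $m$-gons and polygons are dense, it is constant.

*Step 3: smoothing.* For a planar rigid motion $\gamma x=Rx+c$, let
$$L=\begin{bmatrix}R&c\\0&1\end{bmatrix},\qquad F^\gamma(S)=L^TF(\gamma S).$$
Applying monotonicity to the transformed scene shows that $F^\gamma$ is monotone. Also $Ly_1\times Ly_2=L^{-T}n$ and $L^{-T}\omega(\ell)=\omega(\gamma\ell)$. So its weight is $\nu_F\circ\gamma$.

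Average $F^\gamma$ against a smooth, nonnegative, compactly supported approximate identity on the group. This gives monotone features $F^\epsilon\to F$ with weights $\nu_\epsilon\to\nu_F$. The $\nu_\epsilon$ are smooth because the group acts transitively on oriented lines. By Steps 1 and 2,
$$F^\epsilon=F_{\nu_\epsilon}+\text{constant}. \tag{8}$$

*Step 4: positivity and the limit.* The matrix (7) for $F^\epsilon$ is positive semidefinite. The trace of its upper $2\times2$ block gives $\int_{I_1}\nu_\epsilon\,d\phi\ge0$. The vertex $x_1$ and the short arc $I_1$ are arbitrary, so $\nu_\epsilon\ge0$. Hence $\nu_F$ is a nonnegative Radon measure, and $\nu_\epsilon\to\nu_F$ vaguely.

For a unit vector $e\in\mathbb R^2$ and $t>0$, (8) gives
$$(e,0)^T\big[F^\epsilon(S+te)-F^\epsilon(S-te)\big]=\int_{|p-h_S|<t|u^Te|}|u^Te|\,\nu_\epsilon\,dp\,d\phi.$$
The domain of integration is open. Letting $\epsilon\to0$ therefore yields
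$$\int_{p=h_S}|u^Te|\,d\nu_F\le|F(S+te)-F(S-te)|.$$
Let $t\to0$ and use two independent vectors $e$. This shows that $\nu_F$ is diffuse. The integrand of (6) is thus bounded, compactly supported and continuous $\nu_F$-almost everywhere, so (6) follows from (8). ∎

We can now state the main result.

*Theorem 1:* For every $k\ge1$ and every continuous $F:\mathcal K^k\to\mathbb R^3$, the following are equivalent: $F$ is passive; $F$ is monotone; $F$ is a vote.

*Proof:* By Proposition 1, it remains to show that a monotone feature is a vote.

*Step 1: varying one part.* Dilate all parts except the $i$th about the optical center, by a factor tending to infinity. In the limit their silhouettes do not respond to translation. So $F$ is monotone in $S_i$ when the others are frozen, and Lemma 2 applies.

Let the frozen silhouettes be polygons. By Lemma 1, near a line that avoids their vertices, the weight depends only on their states $\sigma_{-i}$. Call it $\mu^{i,\sigma_{-i}}$. Every state vector can be realized near every line, so Lemma 2 shows that each $\mu^{i,\sigma_{-i}}$ is a nonnegative diffuse Radon measure. Lines through vertices are null. Hence, for tuples of polygons that differ only in entry $i$,
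$$F(S)-F(S')=\int(\chi_{S_i}-\chi_{S_i'})\,\omega\,d\mu^{i,\sigma_{-i}(\ell)}. \tag{9}$$

*Step 2: weights on the grid of states.* To the edge $\sigma\to\sigma+e_i$ of the grid $\{-1,0,1\}^k$ we assign a measure. If $\sigma_i=-1$, it is $\mu^{i,\sigma_{-i}}$. If $\sigma_i=0$, it is the image of $\mu^{i,-\sigma_{-i}}$ under reversal of lines.

Let $w[\sigma',\sigma]$ be the signed sum of these measures along a straight grid path. By (1) and $\omega(\bar\ell)=-\omega(\ell)$, equation (9) becomes
$$2\,[F(S)-F(S')]=\int\omega\,dw[\sigma(\ell,S'),\sigma(\ell,S)]. \tag{10}$$
A line and its reversal contribute equally to this integral.

*Step 3: circulations vanish.* Let $\kappa$ be the circulation of $w$ around a unit square with lowest corner $\sigma$ and directions $i,j$. By the reversal symmetry we may assume $\sigma_i=-1$.

Fix a line $\ell_0$. Choose polygons $S_j'$ and $S_j$ whose states near $\ell_0$ are $\sigma_j$ and $\sigma_j+1$. For each $l\ne i,j$, choose a polygon whose state near $\ell_0$ is $\sigma_l$.

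Use image coordinates $(X,Y)$ in which lines near $\ell_0$ are $Y=\alpha X+\beta$, with the positive side above. Let $S_i'$ be a triangle below the line $(\alpha_0,\beta_0)$, having as one edge the segment of that line over $-1\le X\le1$. Form $S_i$ by adding the vertex $(0,\beta_0+\epsilon)$. For small $\epsilon$, the states of $S_i'$ and $S_i$ differ only on
$$\Lambda=\{|\alpha-\alpha_0|\le\beta-\beta_0<\epsilon\}$$
and on its reversal. On $\Lambda$ these states are $-1$ and $0$.

Sum (10) around the four tuples formed from $S_i',S_i$ and $S_j',S_j$. The left sides cancel, leaving $\int_\Lambda\omega\,d\kappa=0$. This holds for all $(\alpha_0,\beta_0)$ near $\ell_0$ and all small $\epsilon$. The normalized indicators of these triangles form an approximate identity, so $\omega\kappa=0$ near $\ell_0$. Since $\omega\ne0$ and $\ell_0$ is arbitrary, $\kappa=0$.

*Step 4: assembling the vote.* Since all circulations vanish, there are measures $\Phi_\sigma$ for which $2(\Phi_{\sigma+e_i}-\Phi_\sigma)$ is the measure on the corresponding edge. They are nondecreasing in $\sigma$. Changing one part at a time in (10) proves (3) for polygons.

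For arbitrary tuples, the right side of (3) is bounded by
$$\sum_{i,\sigma_{-i}}\int|\chi_{S_i}-\chi_{S_i'}|\,|\omega|\,d\mu^{i,\sigma_{-i}}.$$
This tends to zero as $S'\to S$, because the measures are diffuse. Both sides of (3) are therefore continuous, and (3) holds on $\mathcal K^k$. ∎

### C. Consequences of the Classification

The coupling between parts in Theorem 1 also settles the case of nonconvex outlines.

*Corollary 1:* Let $F$ be Hausdorff continuous on the compact planar sets that are closures of their interiors. Suppose it is monotone for every finite union of convex solids. Then $F(S)=F(\operatorname{conv}S)$.

*Proof:* Apply Theorem 1 to $(S_1,\dots,S_k)\mapsto F(\bigcup S_i)$. Suppose $\sigma_j=0$ for some $j\ne i$. We may then choose $S_j$ to contain both test polygons of Step 3. Equation (9) gives $\int_\Lambda\omega\,d\mu^{i,\sigma_{-i}}=0$, so $\mu^{i,\sigma_{-i}}=0$.

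Hence $\Phi_\sigma=\Phi_0$ whenever $\sigma$ has a zero entry. A state containing both $+1$ and $-1$ lies between two such states, so it also has $\Phi_\sigma=\Phi_0$. Only the states $\pm(1,\dots,1)$ remain, and the convex hull determines which lines have them. Thus $F(\bigcup S_i)=F(\operatorname{conv}\bigcup S_i)$. Finite unions are dense. ∎

*Corollary 2:* A monotone feature on $\mathcal K$ that depends only on the moments $\int_Sx^\beta dx$ with $|\beta|\le N$ is constant.

*Proof:* Rigid motions transform these moments among themselves. So the smoothed features (8) also depend only on them.

Choose $S$ whose support function $h$ is $C^2$ and whose radius of curvature $\varrho=h+h''$ is positive and nowhere differentiable. Such a $\varrho$ is obtained by adding a trigonometric polynomial of degree one to a periodic Weierstrass function. Let $x(\phi)$ be the boundary point with normal $u$. It is a $C^1$ function of $\phi$.

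The moments are $C^1$ functions of $h\in C^2$, with differentials $\delta h\mapsto\int x(\phi)^\beta\varrho\,\delta h\,d\phi$. These are linearly independent. Otherwise the boundary would lie on an algebraic curve, and $\varrho$ would be analytic on some arc. The Lagrange multiplier rule now gives a vector polynomial $Q$ with
$$\nu_\epsilon(\phi,h(\phi))\,\omega(\phi,h(\phi))=Q(x(\phi))\,\varrho(\phi).$$
If the left side were nonzero somewhere, $\varrho$ would be $C^1$ there. So $\nu_\epsilon$ vanishes on the graph of $h$. The same applies to all translates of $S$, whose graphs cover all lines. Thus each $F^\epsilon$ is constant, and so is $F$. ∎

In particular, every nonconstant continuous feedback $-\Delta F$ built from area, centroid and finitely many higher moments points away from the goal for some convex object and some pair of positions. This does not exclude convergence along a detour.

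*Remark 1:* For point features, smoothness forces stacking. Let $G$ be a monotone $C^1$ function of $m$ labeled image points, defined on all of $(\mathbb R^2)^m$. The tensor argument of Lemma 1 gives $(y_1\cdot\partial_{y_a})A_1=0$ for $a\ne1$. So $A_1$ is unchanged when $y_a$ is replaced by $y_a+ty_1$, and hence by $y_1+y_a/t$. Letting $t\to\infty$ shows that $A_1$ depends only on $y_1$. Therefore $G$ is a sum of one-point features.

*Remark 2:* Not every convex one-point storage function $z\psi(x)$ extends to solid objects. Shrinking $S$ to a point in (6) shows that $\psi$ must be a nonnegative mixture of the functions $(u^Tx-p)_+$, up to affine terms. It then inherits Popoviciu's inequality from one dimension:
$$\tfrac13\sum_{a=1}^3\psi(x_a)+\psi\Big(\tfrac{x_1+x_2+x_3}{3}\Big)\ge\tfrac23\sum_{a<b}\psi\Big(\tfrac{x_a+x_b}2\Big).$$
This inequality is known to fail for some planar convex functions [14]. For example, let $\lambda_a$ be the barycentric coordinates of the triangle $x_1x_2x_3$. Then $\psi=\max_a(-\lambda_a)$ gives $-1/3$ on the left and $0$ on the right, so nearby smooth convex functions fail too.

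### D. Adaptive Control

The quadratic storage function of [2] does extend. Take the uniform weight $d\phi\,dp/\pi$, which gives
$$f(S)=\frac1\pi\int_0^{2\pi}\begin{bmatrix}h_S\,u\\-h_S^2/2\end{bmatrix}d\phi. \tag{11}$$
The first two entries form the classical Steiner point of $S$. For a single point, $f=(x,-|x|^2/2)$. In that case $D^T\Delta f$ is exactly the output $J^{*T}\Delta x$ of [2] for a Cartesian manipulator.

Let $K$ be a compact object, possibly nonconvex. Let $h$ be the support function of the convex hull of its silhouette. Let $S_d$ be any nonempty compact convex figure, with support function $h_d$, and put $\Delta f=f(S(\xi))-f(S_d)$. Define
$$H=\max_{y\in K+\xi}\omega^Ty,\qquad V(\xi)=\frac1\pi\int_0^{2\pi}\!\!\int_{h_d}^{h}H\,dp\,d\phi. \tag{12}$$
Write $\|h\|^2=\frac1\pi\int h^2d\phi$, and let $\underline z,\bar z$ be the least and greatest depths of the object. Call $K$ *rounded* if its convex hull is a union of balls of one radius $a>0$. Every solid with a $C^2$ boundary is rounded.

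*Proposition 2:* The function $V$ is convex and $C^1$, with
$$\nabla V=\Delta f,\qquad \tfrac12\underline z\,\|h-h_d\|^2\le V\le\tfrac12\bar z\,\|h-h_d\|^2. \tag{13}$$
If $K$ is rounded and $S_d$ is not a point, its sublevel sets are compact subsets of the admissible set, and $\Delta f$ has exactly one zero.

*Proof:* As a function of $p$, $H$ vanishes at $h$ and has slopes in $[-\bar z,-\underline z]$. This gives the bounds. As an integral over all lines, (12) has integrand $H_+-\chi_{S_d}H$. This is convex in $\xi$, with subgradient $(\chi_{S(\xi)}-\chi_{S_d})\omega$. Continuity of $f$ gives $\nabla V=\Delta f$.

If $K$ is rounded, a point $(\rho,\underline z)$ of least depth lies on a ball of radius $a$ inside the hull. Hence
$$H\ge u^T\rho-p\underline z+a\big(\sqrt{1+p^2}-p\big).$$
With $p_0=\max(0,\max h_d)$ and $P>p_0$, it follows that
$$V\ge2a\int_{p_0}^P\big(\sqrt{1+p^2}-p\big)\,dp-\underline zP^2.$$
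Taking $P=\underline z^{-1/2}$ shows that $V\to\infty$ as $\underline z\to0$.

On a sublevel set, $\underline z$ is therefore bounded below, and (13) bounds $\|h\|$. Every silhouette point satisfies $|x|\le\sqrt2\|h\|$, so the silhouettes are bounded. If $\underline z\to\infty$ along a sequence, they would shrink to points while $h\to h_d$ in $L_2$. This is impossible because $S_d$ is not a point. Thus the sublevel sets are compact and $V$ has a minimizer.

Let $\xi,\xi'$ be zeros of $\Delta f$, and replace $S_d$ by $S(\xi')$. Both points minimize the new $V$, whose minimum is zero. By (13) their support functions coincide. Then $\omega(\phi,h(\phi))^T(\xi-\xi')=0$ for all $\phi$. These normals span $\mathbb R^3$, since the silhouette is not a point, so $\xi=\xi'$. ∎

Let $q_d$ be the position at which $\Delta f=0$. Define the reference velocity and sliding vector by
$$\dot q_r=-B\,\Delta f,\qquad s=\dot q-\dot q_r. \tag{14}$$
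For a completely unknown camera we sweep the gain, following the idea of Nussbaum [15] and Mårtensson [16]:
$$B_{ab}=\cos\big(\lambda_{ab}\log\log(3+\eta)\big),\qquad \dot\eta=|\Delta f|^2,\qquad\eta(0)=0. \tag{15}$$
The nine numbers $\lambda_{ab}$ are rationally independent.

The torque law is that of Slotine and Li [12], with $K_s,\Gamma_d\succ0$:
$$\tau=-K_ss+Y_d(q,\dot q,\dot q_r,\ddot q_r)\hat a_d,\qquad\dot{\hat a}_d=-\Gamma_dY_d^Ts. \tag{16}$$
The derivative $\ddot q_r$ exists almost everywhere because $f$ is locally Lipschitz in $q$. As in [2], computing it requires image rates.

*Theorem 2:* Let $K$ be rounded, let $S_d$ not be a point, and let $D$ be any invertible matrix. Consider any motion on $[0,T)$ from an admissible position, governed by (14) and (15), with $s\in L_2$. Then $\eta$ is bounded and $q$ stays in a compact set of admissible positions. In particular, the depth is bounded away from zero. If $T=\infty$, then $q\to q_d$.

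The same holds with a constant $B$ satisfying $DB+(DB)^T\succ0$. Every solution of (2) under (16) has $s\in L_2$.

*Proof:* By Property 2, the function
$$\tfrac12s^TMs+\tfrac12(\hat a_d-a_d)^T\Gamma_d^{-1}(\hat a_d-a_d)$$
has derivative $-s^TK_ss$ under (16). This proves the last assertion.

For any $c>0$, (13) gives
$$\dot V\le-\Delta f^TDB\,\Delta f+c|\Delta f|^2+\frac{\|D\|^2}{4c}|s|^2. \tag{17}$$
By Kronecker's theorem, the matrix (15) comes arbitrarily close to $D^T/\|D\|$ at arbitrarily large values of $\log\log(3+\eta)$. It is Lipschitz in that variable. So there are $c,\delta>0$ and arbitrarily large $\eta_1$ such that the symmetric part of $DB$ is at least $2cI$ on $[\eta_1,\eta_2]$, where $3+\eta_2=(3+\eta_1)^{e^\delta}$.

If $\eta$ reached $\eta_2$, integrating (17) would give
$$0\le V\le V(0)+c_1\|s\|_{L_2}^2+c_1\eta_1-c(\eta_2-\eta_1),$$
with $c_1$ independent of $\eta_1$. This is false for large $\eta_1$, so $\eta$ is bounded. For a constant $B$ as stated, (17) bounds $\eta=\int|\Delta f|^2$ directly.

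In either case (17) now bounds $V$, and Proposition 2 confines $q$ to a compact set. Also $\Delta f$ and $\dot q$ lie in $L_2$, so $\Delta f$ is uniformly continuous. Barbalat's lemma gives $\Delta f\to0$. Uniqueness of its zero gives $q\to q_d$. ∎

*Remark 3:* Only $s\in L_2$ is required of the joint servo, so the separation property of [2] is retained. Positivity of the depth is a conclusion here, and no rank condition on an estimate is needed. The sweep (15) may produce very large transients, so the constant gain is preferable when a coarse calibration exists.

## IV. Examples

We give two examples in closed form. No numerical simulation is reported.

*A ball.* For a ball in camera coordinates with radius $a$ and center $(\rho,z)$, $z>a$,
$$h=\frac{z\,u^T\rho+a\sqrt{(u^T\rho)^2+z^2-a^2}}{z^2-a^2}.$$
Substitution in (11) gives
$$f=\nabla\left[\frac{z|\rho|^2}{2(z^2-a^2)}+\frac a2\log\frac{z+a}{z-a}\right].$$
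The logarithm is the depth barrier of Proposition 2. As $a\to0$, the bracket tends to the storage function $z|x|^2/2$ of [2].

*Coupled parts.* Let $\Phi_\sigma=d\phi\,dp/\pi$ when at least $j$ entries of $\sigma$ are nonnegative, and $\Phi_\sigma=0$ otherwise. The vote is (11) with $h_S$ replaced by the $j$th largest of $h_{S_1},\dots,h_{S_k}$. For $j=1$ it is unaffected when parts merge or split. For the middle value of $j$ it is a directional median.

With $j=1$ and three parts shrunk to points, its first two entries are $\sum_a\beta_ax_a/(2\pi)$, where the $\beta_a$ are the exterior angles of the image triangle. This feedback is passive for all three depths and is not a stack. In agreement with Remark 1, it fails to be differentiable at collinear configurations.

## V. Conclusion

For translating scenes of labeled solid parts, we have shown that the continuous silhouette feedbacks that are passive in every scene are exactly the votes of image lines. Stacking is the additive special case. Concavities of the outline cannot be used, and finitely many moments give only constants. The uniform vote extends the depth-related storage function to solid objects and regulates rounded ones without camera calibration. Rotating scenes, mutual occlusion and feedback with memory remain outside the classification.
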